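# THE PRICE OF CONVEXITY FOR SUPPORT VECTOR MACHINES WITH RANDOMIZED RESPONSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The linear support vector machine (SVM) is fitted by minimizing a convex loss. When labels are privatized by randomized response, the unbiased correction of this loss is no longer convex. This paper asks whether some other convex loss can take its place. We prove that none can. No convex loss on the privatized data is Fisher consistent for the SVM parameter, even with any finite number of auxiliary parameters and arbitrary post-processing, and even for nearly Gaussian data. We then determine how close a convex loss in the SVM parameter can come. Under ε-label differential privacy (LabelDP), the best worst-case approximation ratio for the hinge risk is exactly $1+e^{-\varepsilon}$. The lower bound holds in every dimension, for all convex losses and all noninteractive local mechanisms. It is attained by symmetric randomized response and a hinge loss with one added linear term. We also obtain the exact ratio for every asymmetric randomized response mechanism and optimize it under (ε, δ)-LabelDP.

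## 1 INTRODUCTION

The linear SVM (Cortes & Vapnik, 1995) owes much of its usefulness to convexity. On any sample its objective has no spurious local minima, and the estimator can be defined and computed without knowing where the target lies.

When labels are confidential, they can be collected by randomized response (Warner, 1965), which provides LabelDP (Ghazi et al., 2021). Anonymous (2026) developed inference for the SVM in this setting, using a smoothed hinge loss corrected for the randomization. That loss is nonconvex, so the estimator is defined as a minimizer over a shrinking ball around the unknown parameter. Unbiasedness, however, is only a sufficient condition for recovering the parameter. This leaves the possibility that a different loss is both convex and consistent.

Convexity under label noise has been examined from several directions. Natarajan et al. (2013) studied the unbiased correction and gave a sufficient condition for its convexity, which the hinge loss fails. Du Plessis et al. (2015) proposed the double hinge loss as a substitute. Patrini et al. (2016) studied the wider class of losses with a linear odd part, including their use as bounds on the hinge loss. Long & Servedio (2010) showed that uncorrected convex potentials fail under label noise, and van Rooyen et al. (2015) avoided that failure with a convex loss outside their class. Ben-David et al. (2012) compared convex margin losses as surrogates for classification error. These results do not determine what an arbitrary convex loss, designed with knowledge of the noise, can achieve for the SVM.

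General lower bounds on the dimension of a consistent convex loss were given by Finocchiaro et al. (2021). They show that a $k$-dimensional convex loss forces the level sets of the target to contain flats of codimension at most $k$. The level sets of the SVM parameter with $d$ covariates do contain flats of codimension $d+1$, so this criterion gives no obstruction here.

Our goal is to decide whether convexity can be kept and, if it cannot, what insisting on it costs. We contribute the following.

1. **Impossibility of convex estimation.** Under any nontrivial randomized response, no convex loss of any finite dimension recovers the SVM parameter. We assume neither smoothness of the loss, nor uniqueness of its minimizer, nor any regularity of the post-processing.
2. **The exact price of convexity.** We find the best approximation ratio for the hinge risk over all convex losses in the SVM parameter. The losses may be biased and may depend on the covariates arbitrarily.
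3. **Optimal mechanisms under LabelDP.** The smallest ratio over all local ε-LabelDP mechanisms is $1+e^{-\varepsilon}$. Over binary (ε, δ)-LabelDP mechanisms it is $(e^\varepsilon+1)/(e^\varepsilon+\delta)$.

Section 2 introduces the losses, and Section 3 states the two main theorems. Section 4 optimizes the mechanism. Section 5 evaluates the bounds on a Gaussian design, and Section 6 concludes. All proofs are in the appendix.

## 2 Convex Losses with Randomized Response

In this section, we describe the losses available to an analyst who sees only privatized labels.

Fix $d\ge1$. Let $P$ be the law of the feature vector $X=(1,X_1,\dots,X_d)^\top$ and the true label $Y^*\in\{-1,+1\}$. An SVM parameter is a minimizer of the hinge risk
$$R_P(\theta)=\mathbb E(1-Y^*X^\top\theta)_+,\qquad \theta\in\mathbb R^{d+1},$$
and we write $R_P^*=\inf R_P$. The analyst observes $(X,Y)$, where $\Pr(Y=y\mid X,Y^*=y)=p_y$. We abbreviate the subscripts $\pm1$ to $\pm$ and set
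$$\Delta=p_++p_--1,\qquad \kappa_y=\frac{1-p_y}{p_{-y}},\qquad \kappa=\max(\kappa_+,\kappa_-).$$
For the symmetric ε-LabelDP mechanism, $p_\pm=e^\varepsilon/(e^\varepsilon+1)$ and $\kappa=e^{-\varepsilon}$.

A loss is a function $L(u;x,y)$ of a parameter $u\in\mathbb R^k$ and a privatized observation. Its average over the mechanism and its population objective are
$$\Phi_y(u;x)=p_yL(u;x,y)+(1-p_y)L(u;x,-y),\qquad F_P(u)=\mathbb E\,\Phi_{Y^*}(u;X).$$
Solving for $L$ gives
$$\Phi_y-\kappa_y\Phi_{-y}=\frac{\Delta}{p_{-y}}\,L(\cdot\,;\cdot\,,y).\tag{1}$$
Thus $L$ is convex exactly when each true label carries at least a fixed fraction of the curvature of the other. The hinge loss violates this condition, because its kinks for the two labels lie at different places.

We will compare all convex losses with
$$L^\circ(\theta;x,y)=\frac{(1-yx^\top\theta)_+}{p_y}-\frac{(1-p_y)(1+\kappa_{-y})}{\Delta}\,yx^\top\theta .\tag{2}$$
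For the symmetric mechanism, $L^\circ$ is proportional to
$$(1-yx^\top\theta)_+-\frac{yx^\top\theta}{e^\varepsilon-1}.$$
This is the leaky loss used for noisy halfspaces (Bylander, 1994; Diakonikolas et al., 2019), with its kink moved to margin one. Its average over the mechanism interpolates between the hinge loss and the double hinge loss of du Plessis et al. (2015). Our contribution concerning $L^\circ$ is its optimality.

## 3 Theoretical Properties

In this section, we show that exact recovery is impossible and find the best approximation.

Let $\pi$ be the density under which $Y^*$ is uniform and $(X_1,\dots,X_d)\mid Y^*=y\sim N(ye_1,I_d)$. For $\xi\in(0,1)$, let $\mathcal P_\xi$ consist of the laws with density proportional to $f(x_1,y)\pi(x,y)$, where $f(\cdot,\pm1)\in C^1(\mathbb R)$ and $\sup|f-1|+\sup|\partial_{x_1}f|<\xi$.

**Assumption 1.** *The mechanism satisfies $\Delta>0$ and $\kappa>0$.*

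**Assumption 2.** *For every $(x,y)$, the function $L(\cdot\,;x,y)$ is finite and convex on $\mathbb R^k$.*

**Assumption 3.** *For every $(u,y)$, the function $L(u;\cdot\,,y)$ is integrable under the $X$-marginal of $\pi$.*

Assumption 1 says that the reported label is informative but not always truthful. Assumption 3 makes $F_P$ finite on $\mathcal P_\xi$. The laws in $\mathcal P_\xi$ are smooth perturbations of a Gaussian design, of the kind covered by the asymptotic theory of Anonymous (2026).

We first ask whether convolution smoothing (Rybak et al., 2025) can restore convexity. Let $Z$ have a symmetric density $K$ with finite mean, independently of the data, and let $l_h(a)=\mathbb E(a+hZ)_+$. The corrected smoothed loss is defined by (1) with $\Phi_y=l_h(1-yx^\top\theta)$.

**Proposition 1.** *Under the symmetric ε-LabelDP mechanism, the corrected smoothed loss is convex if and only if releasing $Y^*+hZ$ is itself ε-LabelDP.*

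Hence the Gaussian kernel never gives a convex loss, and the kernel $K(z)=e^{-|z|}/2$ does so exactly when $h\ge2/\varepsilon$. The next theorem shows that the difficulty does not come from smoothing or from unbiasedness.

**Theorem 1.** *Suppose Assumptions 1–3 hold, with any $k<\infty$. Let $U\subseteq\mathbb R^k$ be convex, let $\Gamma:U\to\mathbb R^{d+1}$ be any map, and let $\xi\in(0,1)$. Then there is $P\in\mathcal P_\xi$ such that either $F_P$ has no minimizer on $U$, or it has a minimizer $u$ with $R_P(\Gamma(u))>R_P^*$.*

In the terminology of Finocchiaro et al. (2021), the convex elicitation complexity of the SVM parameter is at most $d+1$ without noise and infinite with any amount of noise. The nonconvex corrected hinge loss still recovers it with $d+1$ parameters.

We now take $k=d+1$ and use the minimizer of $F_P$ as the estimate of $\theta$.

**Definition 1.** *The ratio $\rho(L)\in[1,\infty]$ is the infimum of the constants $C\ge1$ with the following property. For every finitely supported $P$, each minimizer $\theta$ of $F_P$ satisfies $R_P(\theta)\le CR_P^*$. If $F_P$ has no minimizer, some minimizing sequence satisfies $\limsup_nR_P(\theta_n)\le CR_P^*$.*

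**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) Every loss satisfying Assumption 2 with $k=d+1$ has $\rho(L)\ge1+\kappa$.*

*(ii) The loss (2) has $\rho(L^\circ)=1+\kappa$. Moreover, for every $P$ with $\mathbb E\|X\|<\infty$ and all $\theta,w\in\mathbb R^{d+1}$, its objective satisfies*
$$R_P(\theta)\le R_P(w)+\kappa\,\mathbb E(-1-Y^*X^\top w)_++F_P(\theta)-F_P(w),\tag{3}$$
*and hence $R_P(\theta)\le(1+\kappa)R_P^*+F_P(\theta)-\inf F_P$.*

Theorem 2 shows that the price of convexity is strictly between one and two. Part (i) does not assume that $L$ depends on $\theta$ through $x^\top\theta$. The proof derives this from finiteness of the ratio.

Finiteness is itself restrictive. Under the symmetric mechanism, the uncorrected hinge loss, the corrected logistic loss and every convex loss from Proposition 1 have infinite ratio (Appendix A.4).

## 4 Optimal Mechanisms under LabelDP

In this section, we choose the mechanism to minimize the price of convexity.

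### 4.1 Optimization Objective

We allow arbitrary output spaces and dependence on the covariates.

**Definition 2.** *A local mechanism releases one draw from a distribution $Q(\cdot\mid x,y^*)$. It is (ε, δ)-LabelDP if $Q(A\mid x,y)\le e^\varepsilon Q(A\mid x,-y)+\delta$ for all $x$, $y$ and measurable $A$. It is ε-LabelDP if this holds with $\delta=0$.*

For such a mechanism, set $\Phi_y(u;x)=\int L(u;x,z)\,Q(dz\mid x,y)$, assumed finite. The objective $F_P$ and the ratio $\rho(L)$ are defined as before, and Assumption 3 is imposed on $\Phi_\pm$. The *price* of the mechanism is the infimum of $\rho(L)$ over convex losses.

### 4.2 Optimal mechanisms under ε-LabelDP and (ε, δ)-LabelDP

**Theorem 3 (ε-LabelDP).** *Let $\varepsilon>0$. Every local ε-LabelDP mechanism satisfies the conclusion of Theorem 1 and has price at least $1+e^{-\varepsilon}$. Symmetric randomized response has price exactly $1+e^{-\varepsilon}$.*

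**Theorem 4 ((ε, δ)-LabelDP).** *Let $\varepsilon>0$ and $\delta\in(0,1)$. Among (ε, δ)-LabelDP randomized response mechanisms with $\Delta>0$, the smallest price is $(e^\varepsilon+1)/(e^\varepsilon+\delta)$. It is attained only at $p_+=p_-=(e^\varepsilon+\delta)/(e^\varepsilon+1)$.*

The identity of the optimal mechanism in Theorem 3 is expected from the extremality of randomized response (Kairouz et al., 2016). The new information is the value of the optimum.

Theorem 4 differs from the variance criteria of Holohan et al. (2017) and Anonymous (2026), which can select the corners $(1,\delta)$ and $(\delta,1)$. Both corners have price $2-\delta$. The restriction to binary outputs is necessary in Theorem 4. A mechanism that reveals the label with probability $\delta$ and otherwise returns a blank has price one, since the hinge loss can be applied to the revealed labels alone.

## 5 Numerical Illustration

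In this section, we evaluate (3) in closed form. No simulation is involved.

In the Gaussian design of Anonymous (2026), the margin $Y^*X^\top\theta^*$ at the SVM parameter is normal, with mean approximately $5.140$ and standard deviation approximately $2.436$. It follows that $R_P^*\approx0.0446$ and $\mathbb E(-1-Y^*X^\top\theta^*)_+\approx0.0046$. Taking $w=\theta^*$ in (3) gives the following ratios for the population minimizer of $L^\circ$.

| $\varepsilon$ | 0.05 | 0.50 | 1.00 |
|---|---|---|---|
| Worst case over all laws | 1.95 | 1.61 | 1.37 |
| Upper bound for this design | 1.10 | 1.07 | 1.04 |

The price is paid only on observations that lie beyond the margin of the opposite class. These are rare in this design.

## 6 Conclusion

Randomized response rules out every finite-dimensional convex loss for the SVM parameter. Convex losses in that parameter can approximate the optimal hinge risk within the factor $1+e^{-\varepsilon}$ and within no smaller factor.

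These results concern the minimization of one fixed convex loss, and they do not assert computational hardness. Stochastic gradient methods can exploit the convexity of the population risk directly (Natarajan et al., 2013; Chua et al., 2026).

Two questions remain open. We do not know how far auxiliary parameters and post-processing can lower the worst-case ratio. We also do not know the price for multiclass SVMs, where the choice of mechanism is richer.

## A APPENDIX

**Organization.** Appendix A.1 collects the tools. Appendices A.2, A.3 and A.4 prove Proposition 1, Theorem 1 and Theorem 2, respectively. Appendix A.5 proves the results on mechanisms.

### A.1 Analytic Preliminaries

Changing the signs of $x_1,\dots,x_d$, of the labels and of the intercept $\theta_0$ preserves all margins and the class $\mathcal P_\xi$. It also exchanges $\kappa_+$ and $\kappa_-$, so we may assume $\kappa=\kappa_+$. Both lower bounds use the mechanism only through the following consequence of (1):
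$$\Phi_-(\cdot\,;x)\ \text{ and }\ \Psi(\cdot\,;x):=\Phi_+(\cdot\,;x)-\kappa\Phi_-(\cdot\,;x)\ \text{ are finite and convex, and }\kappa>0.\tag{4}$$
Multiplying $P$ by a positive constant changes neither minimizers nor ratios, so we leave measures unnormalized.

We use five standard facts.

**(F1)** Let finite convex functions $g_n$ converge pointwise on $\mathbb R^m$ to a finite function $g$ whose set of minimizers is nonempty and bounded. Given a neighborhood of that set, $g_n$ has minimizers for large $n$, and they all lie in the neighborhood. This follows from locally uniform convergence (Rockafellar, 1970, Theorem 10.8).

**(F2)** For a finite convex $g$ on $\mathbb R^m$, the set $\{w:g(rw)\le g(0)\text{ for all }r>0\}$ is a closed convex cone. Along each direction in it, $g$ is nonincreasing from every starting point (Rockafellar, 1970, Section 8).

**(F3)** Let $g(u,\omega)$ be finite and convex in $u\in\mathbb R^k$, and integrable in $\omega$ under a finite measure. If $u$ minimizes $\int g$ over a convex set $U$, there is an integrable selection $V(\omega)\in\partial g(u,\omega)$ with $(\int V)^\top(u'-u)\ge0$ for all $u'\in U$ (Ioffe & Tikhomirov, 1969; Rockafellar, 1970, Theorem 27.4).

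**(F4)** An upper semicontinuous concave function on a Banach space is continuous on any open set where it is finite (Phelps, 1993, Proposition 3.3).

**(F5)** Let $S$ map an open subset of a Banach space to nonempty subsets of a compact metric space, and let its graph be closed. Then $S$ is lower semicontinuous at every $f$ outside a meagre set. That is, $\operatorname{dist}(w,S(f'))\to0$ as $f'\to f$, for each $w\in S(f)$ (Fort, 1951).

We also need a standard consequence of Kakutani's fixed point theorem.

**Lemma 1.** *Let $B$ be a closed ball centered at $0$ in a Euclidean space $T$. Let $G$ map $B$ to nonempty convex subsets of $T$ and have compact graph. Suppose $\zeta+\beta t\ne0$ whenever $t\in\partial B$, $\zeta\in G(t)$ and $\beta\ge0$. Then $\bigcup_{t\in B}G(t)$ contains a neighborhood of $0$.*

*Proof.* The points $\zeta+\beta t$ in the hypothesis form a closed set, which therefore misses a neighborhood of $0$. Take $a$ in that neighborhood, and let $B'$ be a closed ball containing every $G(t)$. By Kakutani's theorem, the map $(t,\zeta)\mapsto\{\operatorname{proj}_B(t+a-\zeta)\}\times G(t)$ has a fixed point in $B\times B'$. At that point, either $a=\zeta$, or $t\in\partial B$ and $a=\zeta+\beta t$ with $\beta>0$. The second case is excluded, so $a\in G(t)$. □

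### A.2 Proof of Proposition 1

As a function of $t=x^\top\theta$, $\Phi_y$ has distributional second derivative $k_y(t)=h^{-1}K((t-y)/h)$. This is the density of $y+hZ$. By (1), the corrected loss is convex if and only if $k_y\ge e^{-\varepsilon}k_{-y}$ almost everywhere for both $y$. That is the ε-LabelDP condition for $Y^*+hZ$. □

### A.3 Proof of Theorem 1

Suppose that, for every $P\in\mathcal P_\xi$, $F_P$ has a minimizer on $U$ and $\Gamma$ maps each minimizer to a minimizer of $R_P$. We derive a contradiction by deleting the negative examples near their margin. This makes the hinge risk degenerate, while (4) keeps the convex problem stable.

**Step 1: reduction to one covariate.** Under $P\in\mathcal P_\xi$, the vector $(X_2,\dots,X_d)$ has a fixed centered law and is independent of $(X_1,Y^*)$. By Jensen's inequality, the first two coordinates of any minimizer of $R_P$ minimize the hinge risk based on $X_1$ alone. Integrating $\Phi_\pm$ over $X_2,\dots,X_d$ preserves (4). We may therefore take $d=1$ and write $x=x(s)=(1,s)^\top$.

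Let $\mathcal B$ be the Banach space of functions $f(s,y)$ that are $C^1$ in $s$ and have finite norm $\sup|f|+\sup|\partial_sf|$. Let $\mathcal O$ be the open ball of radius $\xi$ about the constant function $1$. For any $f\in\mathcal B$, define $F_f$ and $R_f$ by integration against the signed density $f\pi$. Both are linear in $f$.

For $\theta_1>0$, put $s_y(\theta)=(y-\theta_0)/\theta_1$. Then
$$\nabla R_f(\theta)=-\int_{-\infty}^{s_+(\theta)}x(s)\,(f\pi)(s,+1)\,ds+\int_{s_-(\theta)}^\infty x(s)\,(f\pi)(s,-1)\,ds.\tag{5}$$
The Hessian is $\theta_1^{-1}\sum_y(f\pi)(s_y,y)\,x(s_y)x(s_y)^\top$, which is positive definite for $f\in\mathcal O$. For $f=1$, the gradient vanishes at $(0,1/a)$, where $a>0$ solves $\mathbb E[W\mathbf 1\{W<a\}]=0$ with $W\sim N(1,1)$.

By (F1), we may decrease $\xi$ so that $\xi\le1/2$ and every $R_f$ with $f\in\mathcal O$ has a unique minimizer $\theta(f)$. This minimizer has positive slope and is continuous in $f$.

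**Step 2: perturbations that preserve the minimizer.** Let $v(f)=\inf_UF_f$. As an infimum of continuous linear functionals, $v$ is concave and upper semicontinuous on $\mathcal B$. It is finite on $\mathcal O$, and hence continuous there by (F4). For each $u\in U$, the set
$$\Lambda(u)=\{f\in\mathcal B:u\text{ minimizes }F_f\text{ on }U\}$$
is convex.

Call $w\in\mathcal B$ *neutral* at $f\in\mathcal O$ if $v(f+w)+v(f-w)\ge2v(f)$. For any minimizer $u$ of $F_f$, we have $F_{f+w}(u)+F_{f-w}(u)=2v(f)$. Consequently, whichever minimizer $u$ is chosen,
$$w\text{ is neutral at }f\iff f\pm w\in\Lambda(u).\tag{6}$$
The neutral perturbations therefore form a symmetric convex set. If $w$ is neutral, then $\theta(f+\sigma w)=\Gamma(u)=\theta(f)$ for small $\sigma>0$. By linearity,
$$\nabla R_f(\theta(f))=\nabla R_w(\theta(f))=0.\tag{7}$$

We next select countably many finite-dimensional families of perturbations. Choose a countable set $\mathcal D\subset\mathcal B$ of compactly supported $[0,1]$-valued functions with the following property. For each bounded open rational interval $J$ and each $y$, the indicator of $J\times\{y\}$ is a pointwise limit of members of $\mathcal D$ supported in $J\times\{y\}$. Let $E_j$ be the span of the first $j$ members.

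For each nondegenerate compact rational interval $I$, fix a smooth cutoff $0\le\chi_I\le1$. It equals one on $I$ and vanishes at distance more than $|I|$ from $I$. Define
$$(\Pi_If)(\cdot,+1)=0,\qquad(\Pi_If)(\cdot,-1)=\chi_I\tilde f,$$
where $\tilde f$ equals $f(\cdot,-1)$ on $I$ and continues along the tangent lines at the endpoints. The operator $\Pi_I$ is bounded and linear on $\mathcal B$, and $\Pi_I^2=\Pi_I$. Hence $E_{I,j}=E_j+\Pi_IE_j$ is invariant under $\Pi_I$.

Let $S_{I,j}(f)$ be the set of perturbations that are neutral at $f$ and have the form
$$w=\tau\Pi_If+e,\qquad|\tau|\le2,\quad e\in E_{I,j},\quad\sup|e|\le2.$$
This set is compact, convex and symmetric, and it contains $0$. The pairs $(\tau,e)$ range over a fixed compact set. Neutrality is a closed condition on $(f,\tau,e)$, by the continuity properties of $v$. Thus $S_{I,j}$ has closed graph, and (F5) applies to the corresponding sets of pairs $(\tau,e)$.

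By Baire's theorem, there is $f_0\in\mathcal O$ at which every $S_{I,j}$ is lower semicontinuous. From now on, write $\theta^0=\theta(f_0)$ and $s_\pm=s_\pm(\theta^0)$.

**Step 3: deleting the negative examples at the margin.** We construct an interval $I$ with $s_-$ in its interior, a function $w_0$ and a number $\lambda>1$ such that
$$\lambda w_0\in S_{I,j}(f_0)\text{ for all large }j,\qquad f_0+w_0=0\text{ on }I\times\{-1\},\qquad(f_0+w_0)(\cdot,+1)\ge0.\tag{8}$$

Write $q_y=(f\pi)(\cdot,y)$. By (4),
$$F_f=\int\{q_+\Psi+(q_-+\kappa q_+)\Phi_-\}\,ds.$$
Call $f$ *admissible* if $q_+\ge0$ and $q_-+\kappa q_+\ge0$. Because $\kappa>0$, this allows $q_-$ to be slightly negative.

Let $u_0$ minimize $F_{f_0}$. Apply (F3) on two copies of $\mathbb R$ to obtain selections $V_\Psi(s)\in\partial\Psi(u_0;x(s))$ and $V(s,-1)\in\partial\Phi_-(u_0;x(s))$. Put
$$V(s,+1)=V_\Psi(s)+\kappa V(s,-1),\qquad Af=\sum_y\int Vf\pi\,ds\in\mathbb R^k.$$
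Then $V$ is $\pi$-integrable, and $(Af_0)^\top(u-u_0)\ge0$ on $U$. For admissible $f$, the subgradient inequalities give $F_f(u)-F_f(u_0)\ge(Af)^\top(u-u_0)$. Therefore
$$f_0\pm w\text{ admissible and }Aw=0\quad\Longrightarrow\quad w\text{ is neutral at }f_0.\tag{9}$$
This is the flat argument of Finocchiaro et al. (2021), applied here to signed densities.

Let $E'$ be the span of the members of $\mathcal D$ whose support misses $(s_-,-1)$. If $m\perp A(E')$, then $m^\top V\pi$ integrates to zero over every set $J\times\{y\}$ as above that misses this point. Hence $m^\top V=0$ almost everywhere, which shows that $A(E')=A(\mathcal B)$. Choose a linear right inverse $A^\dagger:A(\mathcal B)\to E'$. Its range is finite-dimensional, so all functions in it vanish on a common neighborhood of $(s_-,-1)$. Set
$$c_I=A^\dagger A\Pi_If_0,\qquad w_0=-\Pi_If_0+c_I,$$
so that $Aw_0=0$.

Let $I$ shrink to $s_-$ while containing it in its interior. Recall that $1/2\le f_0\le3/2$ and $|\partial_sf_0|\le1/2$. Thus $0\le\Pi_If_0\le f_0+o(1)$ uniformly. Dominated convergence gives $A\Pi_If_0\to0$, and so $\sup|c_I|\to0$. Eventually $c_I$ also vanishes on $I\times\{-1\}$.

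Fix $\lambda\in(1,2)$ with $\frac32(\lambda-1)<\frac\kappa4e^{2(s_--1)}$. For small $I$, both functions $f_0\pm\lambda w_0$ are at least $1/4$ outside $\operatorname{supp}\chi_I\times\{-1\}$. On that set they are at least $-\frac32(\lambda-1)-o(1)$. Since $\pi(s,+1)/\pi(s,-1)=e^{2s}$, both are admissible for small $I$. Now (9) gives (8).

**Step 4: a linear functional with a sign.** Define
$$h_\theta(f)=(-s_+,1)\,\nabla R_f(\theta).$$
By (7), $h_{\theta^0}(f_0+w_0)=0$. If $\theta$ is close enough to $\theta^0$ that $\theta_1>0$ and $s_-(\theta)\in I$, then (5) and (8) give
$$h_\theta(f_0+w_0)=-\int_{s_+}^{s_+(\theta)}(s-s_+)\,((f_0+w_0)\pi)(s,+1)\,ds\le0.$$
Choose a nonzero $\zeta_0\in\mathcal D$ supported in $(s_-,s_+)\times\{-1\}$. Then $h_{\theta^0}(\zeta_0)<0$ by (5), and this inequality persists near $\theta^0$. Hence, for all $\theta$ in a neighborhood of $\theta^0$,
$$h_\theta(f_0+w_0+\sigma\zeta_0)<0\quad\text{for every }\sigma>0.\tag{10}$$

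**Step 5: a covering argument.** Fix $j$ so large that (8) holds and $\zeta_0\in E_j$. Write
$$S=S_{I,j},\qquad\mathcal E=\mathbb R\,\Pi_If_0+E_{I,j},\qquad N=\operatorname{span}S(f_0).$$
By (7), $h_{\theta^0}$ vanishes on $N$, so $\zeta_0\notin N$. Choose a complement $T$ of $N$ in $\mathcal E$ with $\zeta_0\in T$, and give $T$ a Euclidean norm. Since $\mathcal E$ is invariant under $\Pi_I$, we have $S(f_0+t)\subset\mathcal E$ for small $t\in T$.

Fix $\mu\in(1/\lambda,1)$ and define
$$G(t)=\{\zeta\in T:\ w_0+\zeta-t\in\mu S(f_0+t)\}.$$
On a small closed ball $B\subset T$ centered at $0$, this map has convex values and compact graph. We verify the other two hypotheses of Lemma 1.

*The values are nonempty.* The symmetric convex set $S(f_0)$ is a neighborhood of $0$ in $N$, and it contains $\lambda w_0$. Since $\mu\lambda>1$, the point $w_0$ is interior, relative to $N$, to a polytope with vertices in $\mu S(f_0)$. By lower semicontinuity, these vertices are approximated by points of $\mu S(f_0+t)$ as $t\to0$. Project those points onto $N$ along $T$. For small $t$, the convex hull of the projections still contains $w_0$. Thus $G(t)\neq\emptyset$ on $B$, if $B$ is small enough.

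*The boundary condition holds.* Suppose $-\beta t\in G(t)$ with $\beta\ge0$. Then $w:=w_0-(1+\beta)t$ lies in $\mu S(f_0+t)$. Let $u$ minimize $F_{f_0+t}$. By (6), $\Lambda(u)$ contains
$$f_0+t+\frac{w}{1+\beta}=f_0+\frac{w_0}{1+\beta}.$$
Because $\lambda w_0$ is neutral at $f_0$, the function $r\mapsto F_{f_0+rw_0}(u)-v(f_0+rw_0)$ is affine and nonnegative on $[-\lambda,\lambda]$. It vanishes at the interior point $1/(1+\beta)$, so it vanishes identically. Hence $u$ also minimizes $F_{f_0}$.

Applying (6) at $f_0$ and at $f_0+t$ shows that $\Lambda(u)$ contains $f_0-w_0/\mu$ and $f_0+t+w/\mu$. It therefore contains their midpoint
$$f_0-\frac12\Big(\frac{1+\beta}{\mu}-1\Big)t,$$
in which the bracket is positive. It also contains $f_0+t$. By convexity and (6), $\sigma t\in S(f_0)$ for small $\sigma>0$. Thus $t\in N\cap T=\{0\}$, and so $t\notin\partial B$.

Take $B$ so small that (10) holds at $\theta(f_0+t)$ for every $t\in B$. Lemma 1 gives $\sigma>0$ and $t\in B$ with $\sigma\zeta_0\in G(t)$. Then $w_0+\sigma\zeta_0-t$ is neutral at $f_0+t$, and (7) yields
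$$h_{\theta(f_0+t)}(f_0+w_0+\sigma\zeta_0)=0.$$
This contradicts (10). □

### A.4 Proof of Theorem 2

*Upper bound.* Write $t=x^\top\theta$. Averaging (2) over the mechanism gives
$$\Phi_y=(1-yt)_++\kappa_y\{(1+yt)_+-yt\}=(1-yt)_++\kappa_y(-1-yt)_++\kappa_y.$$
The middle term on the right lies between $0$ and $\kappa(-1-yt)_+$, which proves (3). The last inequality in part (ii) follows from $(-1-yt)_+\le(1-yt)_+$. For finitely supported $P$, the objective is polyhedral and bounded below, so it has a minimizer. Hence $\rho(L^\circ)\le1+\kappa$.

*Lower bound.* Assume (4), and let $C<\infty$ have the property in Definition 1.

**Step 1: the loss depends only on the score.** Fix $(x,y)$. Let $w=(w_0,\bar w)\in\mathbb R\times\mathbb R^d$ satisfy $\|\bar w\|=1$ and $yx^\top w>0$. Choose linearly independent feature vectors $x^{(1)},\dots,x^{(d)}$, each with first coordinate one, that are orthogonal to $w$. Put $\nu=(0,\bar w)$. Since $\nu^\top w=1$, these $d+1$ vectors form a basis.

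For $\eta>0$, consider the $2d$ labeled points $(x^{(i)}\pm\eta\nu,\pm1)$. Let $A_\eta(\theta)$ be the sum of their losses $\Phi$. By convexity, $A_\eta(\theta)\ge A_\eta(0)-c_\eta\|\theta\|$ for some $c_\eta>0$. Let $P$ give weight $\eta/c_\eta$ to each of these points and weight one to $(x,y)$.

The vector $w$ separates the support of $P$, so $R_P^*=0$. By Definition 1, there is $\theta_\eta$ with $F_P(\theta_\eta)\le F_P(0)+1$ under which all $2d$ points have margin at least $1/2$. With $a_\eta=\nu^\top\theta_\eta$, these two properties give
$$\Phi_y(\theta_\eta;x)\le\Phi_y(0;x)+1+\eta\|\theta_\eta\|,\qquad a_\eta\ge\frac1{2\eta},\qquad|\theta_\eta^\top x^{(i)}|\le\eta a_\eta.$$
Hence $\theta_\eta/a_\eta\to w$ as $\eta\to0$. For fixed $r>0$ and small $\eta$, convexity gives
$$\Phi_y(r\theta_\eta/a_\eta;x)\le\Phi_y(0;x)+\frac r{a_\eta}\big(1+\eta\|\theta_\eta\|\big).$$
In the limit, $\Phi_y(rw;x)\le\Phi_y(0;x)$.

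By (F2), $\Phi_y(\cdot\,;x)$ is nonincreasing along every direction in the closed halfspace $\{w:yx^\top w\ge0\}$. In particular, it is constant along $x^\perp$. Thus $\Phi_y(\theta;x)=\varphi_{y,x}(x^\top\theta)$, where $\varphi_{+,x}$ is nonincreasing and $\varphi_{-,x}$ is nondecreasing.

**Step 2: distant errors receive too much weight.** Fix $x$ and omit it from the notation. Put weights $\tau>0$ and $1$ on $(x,+1)$ and $(x,-1)$. The hinge risk tends to infinity with $|x^\top\theta|$. By Definition 1, $\tau\varphi_++\varphi_-$ therefore has a nonempty bounded set of minimizers, and so it tends to infinity in both directions.

Let $t_0$ minimize $\varphi_++\varphi_-$, with minimum value $M$. Choose a convex combination $D$ of the left and right derivatives at $t_0$ such that $D\varphi_++D\varphi_-=0$. Set $\gamma=D\varphi_-\ge0$. If $\gamma=0$, then $t_0$ minimizes both $\varphi_+$ and $\varphi_-$. The two point masses would then force both $t_0\ge1$ and $t_0\le-1$. Hence $\gamma>0$.

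Let $-g_\infty\in[-\infty,0)$ and $a\ge0$ be the limiting slopes of $\varphi_+$ and $\varphi_-$ at $-\infty$. We claim that
$$g_\infty\ge(1+\kappa)\gamma.\tag{11}$$
This is clear if $g_\infty=\infty$. Otherwise the growth of $\tau\varphi_++\varphi_-$ gives $a<\tau g_\infty$ for all $\tau>0$, so $a=0$. By (4), $\varphi_+-\kappa\varphi_-$ is convex. Its limiting slope $-g_\infty$ is therefore at most $D(\varphi_+-\kappa\varphi_-)=-(1+\kappa)\gamma$, which proves (11).

**Step 3: a three-point problem.** As in the constructions of Long & Servedio (2010), we let a distant point compete with points near the boundary. Keep the pair $\varphi_\pm$ from Step 2, fix $r\in(1/(1+\kappa),1)$, and define
$$H_\eta(t,b)=\varphi_+(t+\eta b)+\varphi_-(t-\eta b)+2r\eta\,\varphi_+(t-b).$$
We show that, for all small $\eta$, $H_\eta$ has minimizers and they lie in an open ball whose radius $b_*$ does not depend on $\eta$. Below, $c$ denotes constants independent of $(t,b,\eta)$.

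Let $\Sigma$ be the sum of the first two terms of $H_\eta$. Use supporting lines at $t_0$, and then at two points of differentiability where $\varphi_++\varphi_-$ has slopes of opposite signs. For some $m>0$, this gives
$$\Sigma\ge M-2\gamma\eta b,\qquad\Sigma\ge m|t|-c(1+\eta|b|).\tag{12}$$
By (11), $\varphi_+$ has a supporting line of slope $-g$ with $g>\gamma/r$. It also has one of slope $-\gamma$. Hence
$$\varphi_+(t-b)\ge\max(\gamma b,gb)-g|t|-c.\tag{13}$$
Average the two bounds in (12), giving weight $\eta(2rg+1)/m$ to the second. Adding $2r\eta$ times (13) yields
$$H_\eta(t,b)\ge M+\eta\big\{|t|+m'|b|-c(1+\eta|b|)\big\},\qquad m'=2\min\{rg-\gamma,(1-r)\gamma\}>0.$$
Since $H_\eta(t_0,0)=M+2r\eta\varphi_+(t_0)$, the assertion follows.

**Step 4: removing the dependence on the covariate.** Let $x(s)=(1,s,0,\dots,0)^\top$ and $\phi(s)=(\varphi_{+,x(s)},\varphi_{-,x(s)})$. The map $\phi$ takes values in $C(\mathbb R)^2$, which is a separable metric space under locally uniform convergence.

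Take a countable base of this space, and consider those members whose preimage under $\phi$ is nowhere dense. By Baire's theorem, some $s_0\in\mathbb R$ lies in none of these preimages. Thus the preimage of every neighborhood of $\phi(s_0)$ is dense in some interval. Apply Step 3 to the pair $\phi(s_0)$, and fix a small $\eta\in(0,1)$.

By this density, we can choose $z_n\in\mathbb R$, $\ell_n>0$ and $\eta_n\to\eta$ such that the values of $\phi$ at
$$z_n+\eta_n\ell_n,\qquad z_n-\eta_n\ell_n,\qquad z_n-\ell_n$$
all converge to $\phi(s_0)$. Let $P_n$ give these three points the labels $+1,-1,+1$ and the weights $1,1,2r\eta$.

The objective $F_{P_n}$ depends only on $t=x(z_n)^\top\theta$ and $b=\ell_n\theta_1$. In these coordinates it converges pointwise to $H_\eta$. By (F1), for large $n$ it has a minimizer with $|b|<b_*$. The first two points alone give this minimizer hinge risk at least $2-2\eta_nb_*$. On the other hand, $(t,b)=(0,1/\eta_n)$ has hinge risk $2r\eta(1+1/\eta_n)$. Letting $n\to\infty$ in Definition 1 gives
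$$1-\eta b_*\le Cr(1+\eta).$$
Let $\eta\to0$ and then $r\downarrow1/(1+\kappa)$. We obtain $C\ge1+\kappa$. □

*Losses with infinite ratio.* For the uncorrected hinge loss, $\varphi_+$ is increasing on $(1,\infty)$, which Step 1 excludes when the ratio is finite.

For the corrected logistic loss and the convex losses of Proposition 1, $\varphi_+$ is strictly decreasing and $\varphi_-$ is Lipschitz. In the latter case, strict decrease holds because the privacy condition makes the support of $hZ$ invariant under shifts by $2$. Put weights $1$ and $\tau$ on $(x,+1)$ and $(x,-1)$. The minimizing score $t_\tau$ tends to infinity as $\tau\to0$. Its hinge risk is eventually $\tau(1+t_\tau)$, whereas $R_P^*=2\tau$.

### A.5 Proofs for Optimal LabelDP Mechanisms

*Proof of Theorem 3.* The measure $Q(\cdot\mid x,+1)-e^{-\varepsilon}Q(\cdot\mid x,-1)$ is nonnegative. Integrating a convex loss against it shows that (4) holds with $\kappa=e^{-\varepsilon}$. The lower bounds in Appendices A.3 and A.4 therefore apply. Theorem 2(ii) shows that the bound is attained. □

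*Proof of Theorem 4.* For $\Delta>0$, the privacy constraints are $p_y\le e^\varepsilon(1-p_{-y})+\delta$ for $y=\pm1$. Their sum gives $p_++p_-\le2(e^\varepsilon+\delta)/(e^\varepsilon+1)$. Hence
$$\kappa\ge\frac{(1-p_+)+(1-p_-)}{p_-+p_+}\ge\frac{1-\delta}{e^\varepsilon+\delta}.$$
Equality requires both constraints to be tight. This happens only at the stated symmetric point, where equality does hold. By Theorem 2, the price is $1+\kappa$, which completes the proof. □
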